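# A NOTE ON THE BRØNDSTED–ROCKAFELLAR–BORWEIN THEOREM AND ITS SHARP CONVERSE

Claude

*Autonomous unpublished manuscript*

Borwein [3] showed that an ε-subgradient of a proper lower semi-continuous convex function on a Banach space can be approximated by a true subgradient at a nearby point, with control of the function values. We replace his bound on the error by a bound on the integral of its square over all scales, and we halve the constant in his last estimate.

Our main point is that the integral bound, unlike the original one, can be reversed. If the integral is at most ε, then the given functional is a $c\varepsilon$-subgradient, where $c=3.591\ldots$ solves $c\log c=c+1$. This constant is best possible in every space which is not superreflexive. In infinite dimensional Hilbert space the best constant is $2$. For both classes of spaces we also find the best constants when the angle between the primal and dual errors is restricted.

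Among the consequences are an exact description of ε-subgradients by true ones, integral tests for the domains of the function and its conjugate, and a characterization of superreflexivity.

## 1. Preliminaries.

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and let $f:X\to(-\infty,\infty]$ be proper, convex and lower semi-continuous (l.s.c.), with conjugate $f^*$. We use freely Ekeland's principle [10], the sum formula for subgradients when one summand is continuous, and the fact that $f$ is the supremum of its continuous affine minorants. See [15] for these. We put $\inf\emptyset=1/0=\infty$.

The *gap* of a pair $(x_0,x_0^*)$ in $X\times X^*$ is

$$E=f(x_0)+f^*(x_0^*)-x_0^*(x_0)\in[0,\infty].\tag{1}$$

Thus $x_0^*$ is an *ε-subgradient* at $x_0$, written $x_0^*\in\partial_\varepsilon f(x_0)$, exactly when $E\le\varepsilon$. It is convenient to move the pair to the origin by setting

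$$g(y)=f(x_0+y)-x_0^*(y),\qquad\text{so that}\qquad E=g(0)-\inf g.\tag{2}$$

The graph $G$ of $\partial g$ consists of the errors $(x-x_0,\,x^*-x_0^*)$ with $x^*\in\partial f(x)$. For $-1<\theta\le1$ let

$$G_\theta=\{(y,y^*)\in G\mid y^*(y)\le\theta\|y\|\,\|y^*\|\}.$$

In particular $G_1=G$. We measure the best available approximation in two ways:

$$\begin{aligned}s_\theta(r)&=\inf\{\|y^*\|\mid (y,y^*)\in G_\theta,\ \|y\|<r\}&&(r>0),\\ d_\theta(\lambda)&=\inf\{\max(\|y\|/\lambda,\ \lambda\|y^*\|)\mid (y,y^*)\in G_\theta\}&&(\lambda>0).\end{aligned}\tag{3}$$

Call $(r,s)\in(0,\infty)^2$ *unattainable* if no member of $G_\theta$ has $\|y\|<r$ and $\|y^*\|<s$. The unattainable points form a relatively closed set, whose area we denote by $A_\theta$. Then

$$A_\theta=\int_0^\infty s_\theta(r)\,dr=\int_0^\infty d_\theta(\lambda)^2\,\frac{d\lambda}{\lambda}.\tag{4}$$

The first formula comes from vertical sections. For the second, the point $(\lambda\delta,\delta/\lambda)$ is unattainable exactly when $\delta\le d_\theta(\lambda)$, and this change of variables has Jacobian $2\delta/\lambda$.

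Finally, let $c(\theta)$ be the unique root $c>1$ of $c\log c=c+\theta$. It is continuous in $\theta$, with

$$c(1)=3.591\ldots,\qquad c(0)=e,\qquad \lim_{\theta\downarrow-1}c(\theta)=1.$$

The tangent inequality $\log k\le\log c+(k-c)/c$ gives

$$c(\theta)\log k\le k+\theta\quad(k>0),\qquad\text{with equality at }k=c(\theta).\tag{5}$$

We also put $c_H(\theta)=1+\sqrt{1-\theta^2}$ for $\theta\le0$, and $c_H(\theta)=2$ for $\theta\ge0$.

## 2. The main result.

Our first proposition joins two known ideas. Sequences as in (6) are the negatively aligned sequences of Simons [17], and we construct them as Lassonde does in [14]. Identity (8) is the integrated form of the usual formula for the derivative of a Moreau envelope in its parameter; compare [1, §3.1]. We include a proof which needs no minimum to be attained.

**PROPOSITION 1.** *Let $f$ be a proper l.s.c. convex function on a Banach space $X$, and let $(x_0,x_0^*)\in X\times X^*$. There is a continuous function $\rho:(0,\infty)\to[0,\infty)$ with the following properties. For each $\lambda>0$ some sequence $(y_n,y_n^*)$ in $G$ satisfies*

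$$\|y_n\|\to\lambda\rho(\lambda),\qquad\|y_n^*\|\to\rho(\lambda)/\lambda,\qquad y_n^*(y_n)\to-\rho(\lambda)^2.\tag{6}$$

*Moreover*

$$\rho(\mu)\ge\rho(\lambda)\min(\mu/\lambda,\ \lambda/\mu)\qquad(\lambda,\mu>0),\tag{7}$$

$$\int_0^\infty\rho(\lambda)^2\,\frac{d\lambda}{\lambda}=E.\tag{8}$$

*Proof.* For $a>0$ let $g_a=g+a\|\cdot\|^2$ and $M(a)=\inf g_a$. If $\alpha+z^*$ is a continuous affine minorant of $g$, then $M(a)\ge\alpha-\|z^*\|^2/(4a)$. Hence $M$ is finite and, as $M\le g(0)$, it tends to $g(0)$ as $a\to\infty$. Clearly $M$ is concave and tends to $\inf g$ as $a\downarrow0$.

Evaluating $g_a$ at $(y+z)/2$ gives

$$\tfrac a4\,(\|y\|-\|z\|)^2\le\tfrac12\big(g_a(y)+g_a(z)\big)-M(a).$$

So along all minimizing sequences for $g_a$ the norms converge to one number $R(a)$. Evaluating $g_b$ along such a sequence gives

$$M(b)\le M(a)+(b-a)R(a)^2\qquad(b>0).$$

Therefore $R$ is nonincreasing, $M'=R^2$ almost everywhere, and $\int_0^\infty R(a)^2\,da=E$. Define $\rho(\lambda)=R(a)/\lambda$, where $a=1/(2\lambda^2)$. This substitution yields (8).

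By Ekeland's principle there is a minimizing sequence $y_n$ for $g_a$ such that $y_n$ minimizes $g_a+\frac1n\|\cdot-y_n\|$. The sum formula supplies $y_n^*\in\partial g(y_n)$ and $j_n\in X^*$ with

$$j_n(y_n)=\|y_n\|^2=\|j_n\|^2,\qquad\|y_n^*+\lambda^{-2}j_n\|\le1/n.$$

This proves (6).

Now let $\lambda<\mu$, and write $r=\lambda\rho(\lambda)$, $s=\rho(\lambda)/\lambda$, $r'=\mu\rho(\mu)$, $s'=\rho(\mu)/\mu$. Since $R$ is nonincreasing, $r\le r'$. Monotonicity of $\partial g$, applied to the sequences (6) for $\lambda$ and $\mu$, gives in the limit

$$0\le-rs-r's'+rs'+r's=(r'-r)(s-s').$$

So $s'\le s$ if $r<r'$. If $r=r'$, then $s'=r/\mu^2\le r/\lambda^2=s$. The inequalities $r\le r'$ and $s'\le s$ amount to (7), and (7) implies continuity. □

The Brøndsted–Rockafellar theorem [5] gives $d_1(\lambda)^2\le E$ for each separate $\lambda$. Borwein [3, Theorem 1] obtained further estimates by working in the equivalent norm

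$$\|h\|_t=\|h\|+t|x_0^*(h)|\qquad(t\ge0).$$

We borrow this device, and write $\|\cdot\|_t^*$ for the dual norm.

**THEOREM 1.** *Let $f$ be a proper l.s.c. convex function on a Banach space $X$. Let $\varepsilon>0$, $t\ge0$ and $x_0^*\in\partial_\varepsilon f(x_0)$. Then there is a continuous function $\rho:(0,\infty)\to[0,\sqrt\varepsilon\,]$ with*

$$\int_0^\infty\rho(\lambda)^2\,\frac{d\lambda}{\lambda}\le\varepsilon\tag{9}$$

*for which the following holds. Suppose that $\lambda>0$, that $-1<\theta\le0$, and that either $\delta>\rho(\lambda)$ or $\delta=\sqrt\varepsilon$. Then there are $x\in X$ and $x^*\in\partial f(x)$ such that*

$$\|x-x_0\|_t\le\lambda\delta,\tag{10}$$

$$|x^*(h)-x_0^*(h)|\le(\delta/\lambda)\,\|h\|_t\qquad(h\in X),\tag{11}$$

$$(x^*-x_0^*)(x-x_0)\le\theta\,\|x-x_0\|_t\,\|x^*-x_0^*\|_t^*,\tag{12}$$

$$|f(x)-f(x_0)|\le\varepsilon+\lambda\delta/t,\tag{13}$$

$$x^*\in\partial_\varepsilon f(x_0),\qquad x_0^*\in\partial_\varepsilon f(x).\tag{14}$$

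*Proof.* Take $\rho$ from Proposition 1, applied in the norm $\|\cdot\|_t$. Then (9) holds. By (7),

$$\rho(\lambda)^2=\int_0^\infty\rho(\lambda)^2\min(\mu/\lambda,\lambda/\mu)^2\,\frac{d\mu}{\mu}\le\int_0^\infty\rho(\mu)^2\,\frac{d\mu}{\mu}\le\varepsilon.\tag{15}$$

If $E=0$ we take $(x,x^*)=(x_0,x_0^*)$. Otherwise $\rho$ is everywhere positive, by (7) and (8). We look for $(y,y^*)\in G$ such that $x=x_0+y$ and $x^*=x_0^*+y^*$ satisfy (10)–(12). If $\delta>\rho(\lambda)$, any sufficiently late term of (6) will do.

There remains the case $\delta=\sqrt\varepsilon=\rho(\lambda)$. Here equality holds in (15), so $\rho(\mu)=\delta\mu/\lambda$ for all $\mu\le\lambda$. Using (6) with $\mu\downarrow0$, we find $(z_n,z_n^*)\in G$ with $z_n\to0$ and $\|z_n^*\|_t^*\to\delta/\lambda$. Let $y^*$ be a weak-star cluster point of $(z_n^*)$. Then $\|y^*\|_t^*\le\delta/\lambda$. The inequalities $g(z)\ge g(z_n)+z_n^*(z-z_n)$ and lower semi-continuity show that $y^*\in\partial g(0)$. So $(0,y^*)$ is the required pair.

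In either case $y^*(y)\le0$, whence

$$g(0)-\varepsilon\le g(y)\le g(0)+y^*(y)\le g(0).\tag{16}$$

Since $f(x)-f(x_0)=g(y)-g(0)+x_0^*(y)$, (10) and (16) give (13). Also (16) gives $g(y)\le\inf g+\varepsilon$ and, for every $z$,

$$g(z)\ge g(y)+y^*(z-y)\ge g(0)+y^*(z)-\varepsilon.$$

These are the two assertions of (14). □

**REMARKS.** (1) The choice $\lambda=1$, $\delta=\sqrt\varepsilon$ gives all of [3, Theorem 1], with $\partial_\varepsilon f(x_0)$ in place of $\partial_{2\varepsilon}f(x_0)$. No smaller multiple of $\varepsilon$ is possible. Indeed, let $f(x)=\max(\varepsilon-Nx,0)$ on the line, with $N$ large and $x_0=x_0^*=0$. If $|x^*|\le\sqrt\varepsilon$ and $x^*\in\partial_{\varepsilon'}f(0)$, then testing at $\varepsilon/N$ gives $\varepsilon'\ge\varepsilon-\varepsilon^{3/2}/N$.

(2) Any freedom in the choice of scale lowers the error. By (7) and (9), a point $\lambda$ at which $\rho$ is least on $[a,b]\subset(0,\infty)$ satisfies $\rho(\lambda)^2\le\varepsilon/(1+\log(b/a))$.

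(3) A bound on $d_\theta(\lambda)$ at each separate scale gives no bound on $E$. Let $f(x)=-\log(1+x)$ for $x>-1$ and $f(x)=\infty$ otherwise, with $x_0=x_0^*=0$. The point $x=\lambda$ shows that $d_\theta(\lambda)\le1$ for all $\lambda$ and $\theta$, and yet $E=\infty$.

Simons [17] and Lassonde [14] obtain Brøndsted–Rockafellar estimates under weaker hypotheses. Carlier [6] bounds the gap from below by a resolvent residual in Hilbert space. His result has been extended to series of residuals [2], to Banach spaces [7], [19], and to geodesic spaces [8]. These all pass from the gap to the quality of approximation. So does the left hand inequality below, which for $\theta=1$ is closely related to Zhong's weighted form of Ekeland's principle [20].

For the reverse passage, the nearest work known to us is D. Brézis's theory of interpolation classes [4]. It describes the domain of $f$, in Hilbert space, by a square integrability condition. To our knowledge the right hand inequality in (17) for general Banach spaces, and the determination of the best constants in Theorem 3, are new.

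**THEOREM 2.** *Let $f$ be a proper l.s.c. convex function on a Banach space $X$. For every $(x_0,x_0^*)\in X\times X^*$ and $-1<\theta\le1$,*

$$A_\theta\ \le\ f(x_0)+f^*(x_0^*)-x_0^*(x_0)\ \le\ c(\theta)\,A_\theta,\tag{17}$$

*infinite values being allowed. If $X$ is a Hilbert space, $c(\theta)$ may be replaced by $c_H(\theta)$.*

*Proof.* Let $\rho$ be as in Proposition 1. If $E=0$, then $(0,0)\in G_\theta$ and $A_\theta=0$. Otherwise $\rho>0$, and the sequence (6) lies eventually in $G_\theta$. Thus $d_\theta\le\rho$, and $A_\theta\le E$ follows from (4) and (8).

For the other inequality we may suppose that $A_\theta<\infty$. The nonincreasing function $s_\theta$ is then finite, so every ball about $0$ meets the domain of $g$. Hence

$$\varphi(r)=\inf\{g(z)\mid\|z\|\le r\}\qquad(r>0)$$

is finite and nonincreasing. It tends to $g(0)$ as $r\downarrow0$, by lower semi-continuity, and to $\inf g$ as $r\to\infty$. We claim that, for $k>1$,

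$$\varphi(r)-\varphi(kr)\le(k+\theta)\,r\,s_\theta(r).\tag{18}$$

Let $(y,y^*)\in G_\theta$ with $\|y\|=\beta r$, where $0\le\beta<1$. Let $z$ be in the domain of $g$ with $\|z\|\le kr$. Put $\tau=(k-1)/(k-\beta)\in(0,1)$. Then $\|\tau y+(1-\tau)z\|\le r$, and convexity gives

$$\varphi(r)-g(z)\le\tau\big(g(y)-g(z)\big)\le\tau\,y^*(y-z)\le\tau(k+\theta\beta)\,r\|y^*\|.$$

Moreover $\tau(k+\theta\beta)\le k+\theta$, because

$$(k+\theta)(k-\beta)-(k-1)(k+\theta\beta)=k(1+\theta)(1-\beta)\ge0.$$

Taking the supremum over $z$ and then the infimum over $(y,y^*)$ proves (18).

Integrate (18) against $dr/r$ over $[a,b]$. This gives

$$\big(\varphi(ka)-\varphi(b)\big)\log k\le\int_a^{ka}\varphi(r)\frac{dr}{r}-\int_b^{kb}\varphi(r)\frac{dr}{r}\le(k+\theta)A_\theta.\tag{19}$$

Letting $a\downarrow0$ and $b\to\infty$, we get $E\log k\le(k+\theta)A_\theta$. The choice $k=c(\theta)$ completes the proof of (17).

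Now let $X$ be a Hilbert space, identified with its dual, and fix $\lambda>0$. The function $g+\|\cdot\|^2/(2\lambda^2)$ has a minimizer, which we write as $\lambda w$. Then $\|w\|=\rho(\lambda)$ and $-w/\lambda\in\partial g(\lambda w)$. Given $(y,y^*)\in G_\theta$, put $u=y/\lambda$, $v=\lambda y^*$ and $m=\max(\|u\|,\|v\|)$. Monotonicity says that $\langle w+v,w-u\rangle\le0$, that is, $\|w-\frac12(u-v)\|\le\frac12\|u+v\|$. Hence

$$\rho(\lambda)\le\tfrac12\big(\|u+v\|+\|u-v\|\big).\tag{20}$$

If $u$ or $v$ is zero, the right side equals $m$. Otherwise let $\omega\le\theta$ be the cosine of the angle between them. The right side of (20) is convex and even in each of $u$ and $v$. It therefore does not decrease when the shorter vector is stretched to length $m$, and so

$$\rho(\lambda)^2\le\tfrac14m^2\big(\sqrt{2+2\omega}+\sqrt{2-2\omega}\,\big)^2=\big(1+\sqrt{1-\omega^2}\,\big)m^2\le c_H(\theta)m^2.$$

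Thus $\rho^2\le c_H(\theta)d_\theta^2$, and (4) and (8) finish the proof. □

In particular, when $t=0$ the function $\rho$ constructed in Theorem 1 satisfies

$$d_1\le\rho,\qquad\int_0^\infty\rho(\lambda)^2\frac{d\lambda}{\lambda}\le c(1)\int_0^\infty d_1(\lambda)^2\frac{d\lambda}{\lambda}.$$

In this mean square sense Theorem 1 is optimal, up to a universal factor, for each individual function and each pair. The number $c(1)$, and the averaging over geometric progressions which underlies (19), are familiar from the minimum latency problem; see Goemans and Kleinberg [12].

We turn to the constants. Let $C_\theta(X)$ be the least $C$ such that $E\le CA_\theta$ for all proper l.s.c. convex $f$ on $X$ and all pairs $(x_0,x_0^*)$. The next proposition bounds it from below by means of maxima of finitely many affine functions.

**PROPOSITION 2.** *Let $-1<\sigma<\theta\le1$ and $\kappa>0$. Let $\psi:(0,\infty)\to\mathbb R$ satisfy $\psi(1)=\sigma$ and*

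$$\sigma-k\psi(k)\ge\kappa\log k\quad(k>0),\qquad\text{strictly if }k<1.\tag{21}$$

*Suppose that for all $q>1$, $n\ge1$ and $\eta>0$ there are unit vectors $e_0,\dots,e_n$ in $X$ and $e_0^*,\dots,e_n^*$ in $X^*$ with*

$$|e_i^*(e_j)-\psi(q^{j-i})|<\eta\qquad(0\le i,j\le n).\tag{22}$$

*Then $C_\theta(X)\ge\kappa$.*

*Proof.* Fix $q$ and $n$. For $\kappa'\in(0,\kappa)$ close enough to $\kappa$, we have $\sigma-k\psi(k)>\kappa'\log k$ at each of the finitely many points $k=q^{j-i}$, $i\ne j$. Put $y_i=q^ie_i$ and $y_i^*=q^{-i}e_i^*$. If $\eta$ is small enough, then for all $i$ and $j$

$$y_i^*(y_i)\le\theta\|y_i\|\,\|y_i^*\|,\qquad y_i^*(y_i-y_j)\ge\kappa'(j-i)\log q.\tag{23}$$

Let $v_i=\kappa'(n-i)\log q$, take $(x_0,x_0^*)=(0,0)$, and define

$$f(z)=\max\Big\{0,\ \max_{0\le i\le n}\big(v_i+y_i^*(z-y_i)\big)\Big\}.$$

By (23), $f(y_j)=v_j$ and $(y_j,y_j^*)\in G_\theta$ for every $j$. Since $f(y_n)=0=\min f$, also $(y_n,0)\in G_\theta$. Since $f$ has Lipschitz constant at most $1$, some pair $(0,y^*)$ with $\|y^*\|\le1$ lies in $G_\theta$.

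Thus $s_\theta\le1$ everywhere, $s_\theta(r)\le q^{-i}$ for $r>q^i$, and $s_\theta(r)=0$ for $r>q^n$. It follows that

$$A_\theta\le1+n(q-1),\qquad E=f(0)\ge\kappa'n\log q-1.$$

Hence $C_\theta(X)\ge(\kappa'n\log q-1)/(1+n(q-1))$. Let $\kappa'\uparrow\kappa$, then $n\to\infty$, and then $q\downarrow1$. □

Two classical theorems will provide the vectors. The first goes back to James [13] and Schäffer and Sundaresan [16]; see [18] for this form. If $X$ is not superreflexive, then for all $m\ge2$ and $\eta>0$ its unit ball contains $z_1,\dots,z_m$ with

$$\|z_1+\dots+z_l-z_{l+1}-\dots-z_m\|>m-\eta\qquad(1\le l\le m).\tag{24}$$

The second is Dvoretzky's theorem [9]. If $X$ is infinite dimensional, $F$ is a finite dimensional Hilbert space and $\eta>0$, then there is a linear map $T:F\to X$ with

$$\|v\|\le\|Tv\|\le(1+\eta)\|v\|\qquad(v\in F).\tag{25}$$

**THEOREM 3.** *Let $X$ be an infinite dimensional Banach space and let $-1<\theta\le1$. Then*

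$$c_H(\theta)\le C_\theta(X)\le c(\theta).\tag{26}$$

*Equality holds on the left if $X$ is a Hilbert space. It holds on the right if $X$ is not superreflexive, and so in every nonreflexive space.*

*Proof.* Theorem 2 gives both upper bounds, so only the lower bounds need proof.

Suppose first that $X$ is not superreflexive, and let $-1<\sigma<\theta$. Put $\kappa=c(\sigma)$, and let $\psi(k)=\sigma$ for $k\le1$ and $\psi(k)=-1$ for $k>1$. For $k>1$, condition (21) is (5). For $k<1$ it follows from

$$\sigma(1-k)>k-1>\log k>\kappa\log k.$$

Apply (24) with $m=n+2$ and $\eta<1$, and label the vectors $e_0,\dots,e_{n+1}$. Let $u_0^*,\dots,u_{n+1}^*$ be unit functionals which norm the corresponding signed sums. If $m$ numbers, each at most $1$, have sum greater than $m-\eta$, then each exceeds $1-\eta$. So $u_i^*(e_j)$ is within $\eta$ of $1$ for $j\le i$, and within $\eta$ of $-1$ for $j>i$. Set

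$$e_i^*=\tfrac12(1+\sigma)\,u_i^*-\tfrac12(1-\sigma)\,u_{n+1}^*\qquad(0\le i\le n).$$

Then $e_i^*(e_j)$ is within $\eta$ of $\sigma$ for $j\le i$, and within $\eta$ of $-1$ for $i<j\le n+1$. All the $e_i$ and $e_i^*$ have norms in $[1-\eta,1]$; for $e_i^*$ one evaluates at $e_{n+1}$. Since $\eta$ is arbitrary, normalizing gives (22). Hence $C_\theta(X)\ge c(\sigma)$, and we let $\sigma\uparrow\theta$.

Now let $X$ be any infinite dimensional space, and let $-1<\sigma<\min(\theta,0)$. Write $\sigma=-\sin2\alpha$ with $0<\alpha<\pi/4$, and put $\kappa=2\cos^2\alpha=c_H(\sigma)$. For $r>0$ consider the orthonormal pair

$$P_r(\xi)=\frac1r\,\mathbf 1_{(0,r^2)}(\xi),\qquad Q_r(\xi)=\frac r\xi\,\mathbf 1_{(r^2,\infty)}(\xi)$$

in $L^2(0,\infty)$. For $k\ge1$, integration gives

$$\langle P_r,P_{kr}\rangle=\langle Q_r,Q_{kr}\rangle=\frac1k,\qquad\langle P_r,Q_{kr}\rangle=0,\qquad\langle Q_r,P_{kr}\rangle=\frac{2\log k}{k}.$$

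The unit vectors

$$U_r=\cos\alpha\,P_r+\sin\alpha\,Q_r,\qquad V_r=-\sin\alpha\,P_r-\cos\alpha\,Q_r$$

therefore satisfy $\langle V_r,U_{kr}\rangle=\psi(k)$, where

$$\psi(k)=\begin{cases}(\sigma-2\cos^2\alpha\,\log k)/k,&k\ge1,\\ k\,(\sigma+2\sin^2\alpha\,\log k),&k<1.\end{cases}$$

For $k\ge1$, (21) holds with equality. For $k<1$ put $L=-\log k$. Then $L>\tanh L=(1-k^2)/(1+k^2)$. Since $\cos^2\alpha\ge\frac12$,

$$\begin{aligned}\sigma-k\psi(k)-\kappa\log k&=\sigma(1-k^2)+2L(\cos^2\alpha+k^2\sin^2\alpha)\\&\ge\sigma(1-k^2)+L(1+k^2)>(1+\sigma)(1-k^2)>0.\end{aligned}$$

This proves (21).

Let $F$ be the span of the $U_{q^i}$ and $V_{q^i}$, $0\le i\le n$, and take $T$ as in (25). Put $e_i=TU_{q^i}$, and let $e_i^*$ be a norm preserving extension to $X$ of the functional $Tv\mapsto\langle V_{q^i},v\rangle$. Then $e_i^*(e_j)=\psi(q^{j-i})$, and all the norms lie between $(1+\eta)^{-1}$ and $1+\eta$. Normalizing again gives (22). Hence $C_\theta(X)\ge c_H(\sigma)$, and we let $\sigma\uparrow\min(\theta,0)$. □

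The constant $1$ on the left of (17) is also best possible, in every space. Take $f=\max(1-z^*,0)$ with $\|z^*\|=1$, and the pair $(0,0)$. Then $E=1$ and $s_\theta=1$ on $(0,1]$.

**COROLLARY 1.** *Let $f$ be a proper l.s.c. convex function on a Banach space $X$. For every $(x_0,x_0^*)\in X\times X^*$,*

$$f(x_0)+f^*(x_0^*)-x_0^*(x_0)=\lim_{\theta\downarrow-1}\int_0^\infty s_\theta(r)\,dr.\tag{27}$$

*For $\varepsilon\ge0$, one has $x_0^*\in\partial_\varepsilon f(x_0)$ if and only if $A_\theta\le\varepsilon$ for all $\theta\in(-1,1]$.*

*Proof.* Both statements follow from (17), since $c(\theta)\to1$ as $\theta\downarrow-1$. □

It is remarked in [3] that the approximating subgradients usually become unbounded as one approaches a given point. Theorem 2 tells us how fast the smallest of them may grow. In Hilbert space the following test is in substance due to Brézis [4].

**COROLLARY 2.** *Let $f$ be a proper l.s.c. convex function on a Banach space. Then $f(x_0)<\infty$ if and only if*

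$$\int_0^1\inf\{\|x^*\|\mid x^*\in\partial f(x),\ \|x-x_0\|<r\}\,dr<\infty,\tag{28}$$

*and $f^*(x_0^*)<\infty$ if and only if*

$$\int_0^1\inf\{\|x\|\mid x^*\in\partial f(x),\ \|x^*-x_0^*\|<s\}\,ds<\infty.\tag{29}$$

*Proof.* By Proposition 1 there are $z$ and $z^*\in\partial f(z)$. Both $f(z)$ and $f^*(z^*)$ are finite. Theorem 2 for the pair $(x_0,z^*)$ shows that $f(x_0)<\infty$ exactly when $s_1$ is integrable. Now $s_1$ is nonincreasing and vanishes for $r>\|z-x_0\|$. It is finite exactly where the integrand in (28) is, and there the two differ by at most $\|z^*\|$. This proves the first assertion. For the second, use the pair $(z,x_0^*)$ and compute the area $A_1$ by horizontal sections. □

For the indicator function of a nonempty closed convex set, (29) is a quantitative Bishop–Phelps theorem. It identifies the functionals bounded above on the set by the rate at which support functionals approximate them.

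**COROLLARY 3.** *A Banach space $X\ne\{0\}$ is superreflexive if and only if $C_1(X)<c(1)$ in some equivalent norm.*

*Proof.* If $X$ is not superreflexive, Theorem 3 applies to every equivalent norm. If $X$ is superreflexive, it has an equivalent uniformly convex norm by Enflo's theorem [11]. In that norm there is $\eta\in(0,1]$ such that, for $u$ and $v$ in the unit ball, $\|u+v\|\ge1$ implies $\|u-v\|\le2-\eta$.

We repeat the proof of (18) with $\theta=1$ and $k=c(1)$, writing $y=ru$ and $z=krv$. If $\|u+v\|\ge1$, then $\|y-z\|\le(k+1-\eta)r$, and so

$$\varphi(r)-g(z)\le g(y)-g(z)\le(k+1-\eta)\,r\|y^*\|.$$

If $\|u+v\|<1$, then $(ky+z)/(k+1)$ has norm less than $r$, and so

$$\varphi(r)-g(z)\le\frac{k}{k+1}\big(g(y)-g(z)\big)\le k\,r\|y^*\|.$$

Thus (18), and with it (19), holds with $k+1-\eta$ in place of $k+1$. Therefore $C_1(X)\le(k+1-\eta)/\log k<c(1)$. □
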